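\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{SG}}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

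\title{Exact Lipschitz Transport onto Noised Data\\ after a Fixed Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based generative models perturb the data with an Ornstein--Uhlenbeck process, and must then sample from the perturbed law $p_t$. Pedrotti, Maas and Mondelli showed that a fixed finite time suffices for subgaussian data, because $p_t$ acquires a log-Sobolev inequality. We prove that $p_t$ in fact becomes the \emph{exact image of the standard Gaussian $\gamma$ under a bi-Lipschitz map}, with dimension-free constants. We find the sharp time at which this happens, and show that the map approaches the identity in Lipschitz norm at the optimal rate. Neither the optimal transport map nor the probability flow ODE satisfies such bounds, even in the plane. Our maps come from a new construction. It applies whenever the score differs from the Gaussian one by at most a Lipschitz function $\rho$ with $\int e^{A\rho^2}d\gamma<\infty$ for some $A>1/2$, and the threshold $1/2$ is sharp. As a further consequence, every isotropic log-concave measure with support of diameter $D$ is an $O(\sqrt D)$-Lipschitz image of $\gamma$. This improves the known bound $O(D)$ and is optimal.
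\end{abstract}

\section{Introduction}

A score-based generative model (SGM) \cite{song} adds noise to a data distribution $p$ on $\R^d$, learns the scores $\nabla\log p_t$ of the perturbed laws, and uses them to remove the noise again. The reverse process should start from $p_{T_1}$, where $T_1$ is the time at which the forward process is stopped. Starting it from the standard Gaussian $\gamma$ leaves a bias that vanishes only as $T_1\to\infty$. Pedrotti, Maas and Mondelli \cite{pmm} avoid this limit for data with a subgaussian norm. They use the fact that $p_{T_1}$ satisfies a log-Sobolev inequality after a fixed time, so that Langevin dynamics converges to it exponentially fast.

This raises a structural question: \emph{how Gaussian is $p_t$ at a finite time?} One might hope that it becomes strongly log-concave. This is true for bounded data, but Brigati and Pedrotti \cite{bp} showed that fast decay of the tails guarantees no upper bound on $\nabla^2\log p_t$. The natural property between strong log-concavity and the log-Sobolev inequality is that of being a Lipschitz image of $\gamma$. A Lipschitz transport map transfers isoperimetric, spectral and vector-valued inequalities from the Gaussian all at once \cite{milman,ms}, and it is also a stable one-step generator. However, the known dimension-free constructions rest on convexity or on uniform H\"older or Lipschitz control of the relative density. The law $p_t$ need not have either.

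\paragraph{Main contribution.}
We show that the forward process creates a bi-Lipschitz transport map in finite time. If $\E e^{\|X\|^2/2K^2}<\infty$ for $X\sim p$, then such a map from $\gamma$ to $p_t$ exists for all $t>\frac12\log(1+K^2)$, with constants that do not depend on $d$. At this critical time there may be no Lipschitz map at all (Theorem \ref{thm:main}). More generally, once $p_t$ is within bounded $\chi^2$-divergence of $\gamma$, it converges to $\gamma$ in the bi-Lipschitz sense (Theorem \ref{thm:chi}). In particular, up to an additive constant, the horizon of \cite{pmm} makes $p_{T_1}$ exactly the law of $Z+u(Z)$, where $Z\sim\gamma$ and $u$ has a small Lipschitz constant (Corollary \ref{cor:horizon}).

These results follow from a perturbation theorem with a sharp integrability threshold (Theorem \ref{thm:pert}). It extends the known theorems for log-Lipschitz perturbations to relative scores that are unbounded. A new map is needed for this, since the Brenier map and the heat flow map both fail on a measure with three atoms (Proposition \ref{prop:fail}). The method also gives the optimal Lipschitz constant for isotropic log-concave measures of bounded support (Theorem \ref{thm:logconcave}).

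\paragraph{Paper organization.}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the main results and explains the construction. Section \ref{sec:further} gives further consequences and compares them with known bounds. Section \ref{sec:concl} lists some open questions. All proofs are given in full in the appendix.

\section{Related work}\label{sec:related}

Log-Sobolev inequalities for Gaussian convolutions were studied in \cite{zim,ww,bgmz}. Chen, Chewi and Niles-Weed \cite{ccn} obtained the dimension-free bounds used in \cite{pmm}. Wang and Wang \cite{ww} proved the inequality when the noise variance exceeds the subgaussian variance of the data, and Block et al.\ \cite{bjpr} showed that it can fail below this level. Our critical time corresponds to the same level. Aida and Shigekawa \cite{as} proved that a log-Sobolev inequality survives a change of density $e^h$ when $\|\nabla h\|^2$ has enough exponential moments. Theorems \ref{thm:pert} and \ref{thm:mgf} are transport counterparts of their result.

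Caffarelli \cite{caf} proved that the Brenier map from $\gamma$ to a strongly log-concave measure is Lipschitz. Kim and Milman \cite{km} introduced a second construction, the heat flow map, which is the probability flow ODE of SGMs. It is Lipschitz for Gaussian mixtures with bounded mixing measure and for log-concave measures of bounded support \cite{ms}, for certain bounded perturbations \cite{neeman}, and for log-Lipschitz perturbations of log-concave or asymptotically log-concave measures \cite{fms,bp,ce}. The log-Lipschitz theorem of Fathi, Mikulincer and Shenfeld \cite{fms} is the closest result to ours, and it is the last step of our proof. In generative modeling, Franzese et al.\ \cite{fra} proposed to bridge $\gamma$ and $p_{T_1}$ with an auxiliary model. Our results show that a well-conditioned exact bridge exists for all subgaussian data.

We borrow several ideas. Building a Lyapunov function from a log-Sobolev inequality through a Schr\"odinger equation goes back to \cite{cg,liu}. The regularization by sup- and inf-convolutions is that of Lasry and Lions \cite{ll}, and the preservation of supersolutions by inf-convolution is a standard device for viscosity solutions. Monotone rearrangement along a family of lines is classical \cite{knothe}. Our pointwise bounds on the score are in the spirit of Wang's Harnack inequality \cite{wang} and of the confinement estimate in \cite[Lem.\ C.2]{pmm}.

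\paragraph{Recent work.}
Gwozdz \cite{gwozdz} obtains dimension-free bounds for Brenier maps onto compactly supported log-concave measures. The preprint \cite{openai} proves a dimension-free log-Sobolev inequality for subgaussian log-concave measures. Both concern log-concave targets, while the results of Section \ref{sec:main} assume no convexity.

\section{Preliminaries}\label{sec:prelim}

Let $X\sim p$ and $Z\sim\gamma$ be independent. The Ornstein--Uhlenbeck (OU) process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ started from $X$ has marginals
\begin{equation}\label{eq:ou}
p_t=\operatorname{law}\big(e^{-t}X+\sigma_tZ\big)=\operatorname{law}\Big(\sigma_t\Big(\frac{X}{\sqrt{e^{2t}-1}}+Z\Big)\Big),\qquad \sigma_t=\sqrt{1-e^{-2t}}.
\end{equation}
Its semigroup is $P_tf(x)=\E f(e^{-t}x+\sigma_tZ)$ and its generator is $\LL=\Delta-x\cdot\nabla$. We have $\nabla P_tf=e^{-t}P_t\nabla f$, and $p_t=(P_tf)\gamma$ if $p=f\gamma$.

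The \emph{Gaussian divergence} of a vector field $\zeta$ is $\nabla^*\zeta=x\cdot\zeta-\nabla\cdot\zeta$, so that $\nabla^*\nabla=-\LL$. If $\zeta$ is $C^1$ and Lipschitz, its flow $\phi_s$ satisfies Liouville's formula
\begin{equation}\label{eq:liouville}
\gamma(\phi_s y)\det\nabla\phi_s(y)=\gamma(y)\exp\Big(-\int_0^s\nabla^*\zeta(\phi_ry)\,dr\Big).
\end{equation}
We measure the \emph{distortion} of a homeomorphism $S$ of $\R^d$ by
\[
\dis(S)=\max\big\{\lip(S-\id),\ \lip(S^{-1}-\id)\big\}.
\]
Both $S$ and $S^{-1}$ are $(1+\dis(S))$-Lipschitz. Translations have distortion zero, and $1+\dis$ is submultiplicative under composition.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $S_\#\mu$ for a pushforward, and $\gamma_s$ for $\mathcal N(0,sI_d)$. Measures and their densities share a symbol. As in \cite{pmm}, $\sg{X}$ is the least $a\ge0$ with $\E e^{\|X\|^2/a^2}\le2$. Constants called $C$ may change from line to line and never depend on $d$.

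\section{Creation of bi-Lipschitz transport in finite time}\label{sec:main}

\paragraph{Assumptions.}
We consider two tail conditions on the data, with a parameter $K>0$.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{a1} $\E\exp\big(\|X\|^2/2K^2\big)\le e^M$ for some $M\ge1$.
\item\label{a2} $\E\exp\big(v\cdot(X-\E X)\big)\le\exp\big(K^2\|v\|^2/2\big)$ for all $v\in\R^d$.
\end{enumerate}
Condition \ref{a1} is the assumption of \cite{pmm}, and holds with $K^2=\sg X^2/2$ and $M=1$. Condition \ref{a2} constrains only the one-dimensional marginals, and allows $\|X\|$ to be of order $K\sqrt d$.

\paragraph{The critical time.}
The first theorem determines when a Lipschitz map is guaranteed to appear.

\begin{theorem}\label{thm:main}
Let \ref{a1} hold, let $0<\kappa<1$, and let $t\ge\frac12\log(1+K^2/\kappa^2)$. There is a homeomorphism $S$ of $\R^d$ such that $S_\#\gamma=p_t$ and
\begin{equation}\label{eq:main}
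e^{-CM}\sigma_t\|x-y\|\le\|S(x)-S(y)\|\le e^{CM}\sigma_t\|x-y\|\qquad\text{for all }x,y\in\R^d,
\end{equation}
where $C$ depends only on $\kappa$.

Conversely, for each $K>0$ there is a law $p$ on $\R$ that satisfies \ref{a1} with $M=1$, such that for $t\le\frac12\log(1+K^2)$ the law $p_t$ is not a Lipschitz image of a Gaussian measure of any dimension.
\end{theorem}

Lipschitz images of $\gamma$ have subgaussian norm. Hence $\sg X<\infty$ \emph{if and only if} $p_t$ is a bi-Lipschitz image of $\gamma$ for all large $t$. If the tails of $X$ are lighter than every Gaussian tail, then every $t>0$ works.

\paragraph{Convergence to the identity.}
For large $t$ the map can be chosen close to the identity. The following statement says that mixing in $\chi^2$-divergence implies mixing in distortion, after a delay that does not depend on the dimension.

\begin{theorem}\label{thm:chi}
There are absolute constants $t_0$ and $C$ with the following property. If $\chi^2(p\,\|\,\gamma)\le1$ and $t\ge t_0$, then $p_t=S_\#\gamma$ for a homeomorphism $S$ with $\dis(S)\le Ce^{-2t}$.
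\end{theorem}

\begin{corollary}\label{cor:horizon}
There is an absolute constant $C$ such that, for $0<\delta<1$, we have $p_{T_1}=S_\#\gamma$ with $\dis(S)\le\delta$ in each of the following cases:
\begin{enumerate}[(i)]
\item $T_1\ge\frac12\log\big(C(1+\sg X^2)/\delta\big)$;
\item \ref{a2} holds and $T_1\ge\frac12\log\big(C(1+K^2\sqrt d)/\delta\big)$.
\end{enumerate}
\end{corollary}

Gaussian data show that the rate $e^{-2t}$ is optimal. The term $\frac14\log d$ in (ii) is optimal too. Indeed, $p=\frac12\delta_0+\frac12\gamma$ satisfies \ref{a2} with $K=1$, and $\var_{p_t}\|x\|^2\ge d^2e^{-4t}/4$. If $p_t$ is an $N$-Lipschitz image of $\gamma$, the Poincar\'e inequality bounds this variance by $4N^2d$. Thus $N\ge\sqrt d\,e^{-2t}/4$.

For generative modeling, Corollary \ref{cor:horizon} means that one invertible residual block $x\mapsto x+u(x)$ with $\lip(u)\le\delta$ can remove the initialization error of the reverse process entirely. The Langevin stage of \cite{pmm} removes it only in the limit of infinite running time. This is an existence statement, and we make no claim on the cost of computing $u$.

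For functional inequalities, composition with $S$ is an isometry from $L^2(p_{T_1})$ onto $L^2(\gamma)$ which changes Dirichlet forms by a factor of at most $(1+\delta)^2$. So we recover the log-Sobolev inequality of \cite{pmm}, up to the value of $C$. By the min--max principle, as in \cite{milman}, we also control \emph{every} eigenvalue of the Langevin generator from both sides:
\begin{equation}\label{eq:spectrum}
(1+\delta)^{-2}\lambda_k(\gamma)\le\lambda_k(p_{T_1})\le(1+\delta)^2\lambda_k(\gamma),\qquad k\ge1.
\end{equation}

\paragraph{The perturbation theorem.}
Both theorems are consequences of the next result, which does not involve the forward process.

\begin{theorem}\label{thm:pert}
Let $A>1/2$, $L\ge0$, $M\ge1$ and $0<\eps\le1$. Let $\rho\colon\R^d\to[0,\infty)$ satisfy
\begin{equation}\label{eq:rho}
\lip(\rho)\le L,\qquad \int e^{A\rho^2}\,d\gamma\le e^M,
\end{equation}
and let $h\in C^1(\R^d)$ satisfy $\|\nabla h\|\le\eps\rho$. Then $e^h\in L^1(\gamma)$, and there is a homeomorphism $S$ with
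\[
S_\#\gamma=\frac{e^h\gamma}{\int e^h\,d\gamma},\qquad \dis(S)\le e^{C\eps M}-1,
\]
where $C$ depends only on $A$ and $L$.
\end{theorem}

Only the majorant $\rho$ has to be Lipschitz. Nothing is assumed about $\nabla^2h$, and $\nabla h$ may grow linearly. Constant $\rho$ is the log-Lipschitz case of \cite{fms}. The theorem fails for $A=1/2$: on $\R$, take $h(x)=x^2/2-\sqrt{1+x^2}$ and $\rho=|h'|$. Then $\rho$ is Lipschitz and $\int e^{\rho^2/2}d\gamma<\infty$, but $e^h\gamma$ has exponential tails.

\begin{remark}
The base measure need not be Gaussian. Let $\pi=F_\#\gamma$ with $F$ of class $C^1$ and $N$-Lipschitz, for example a smooth strongly log-concave measure \cite{caf}. Suppose that $\|\nabla h\|\le\rho$, where $\rho$ is Lipschitz and $\int e^{A\rho^2}d\pi<\infty$ for some $A>N^2/2$. Since $e^h\pi=F_\#(e^{h\circ F}\gamma)$, Theorem \ref{thm:pert} with majorant $N\rho\circ F$ shows that the normalization of $e^h\pi$ is a Lipschitz image of $\gamma$, with a dimension-free constant.
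\end{remark}

\subsection{Proof ideas}

\paragraph{A substitute for the radial direction.}
In the plane, the Gaussian density falls so fast along rays that a radial displacement of about $h(x)/\|x\|$ absorbs a factor $e^{h(x)}$. This displacement is Lipschitz when $\nabla h$ grows linearly. In high dimension the radial field is of no use, because a point can be very atypical for $h$ while having a typical norm. We replace it by a field adapted to $\rho$.

\begin{proposition}\label{prop:field}
Let \eqref{eq:rho} hold with $A>1/2$ and $M\ge1$. There are a $C^1$ vector field $\xi$ and a $C^1$ function $\Lambda\ge0$ such that
\begin{equation}\label{eq:field}
\nabla^*\xi=\Lambda-M,\qquad \lip(\xi)+\lip(\nabla\Lambda)\le C,\qquad \rho^2+\|\xi\|^2\le C\Lambda,\qquad \rho\|\xi\|\le\theta\Lambda,
\end{equation}
where $C<\infty$ and $\theta<1$ depend only on $A$ and $L$.
\end{proposition}

The model case is $\xi(x)=x$ and $\Lambda(x)=x^2$ on $\R$. In general, the Gaussian log-Sobolev inequality yields a function $\psi$ with $-\LL\psi\ge\|\nabla\psi\|^2+a\rho^2-M$ for some $a>1/4$. This is where $A>1/2$ is used. An inf-convolution makes $\nabla\psi$ Lipschitz, and the resolvent of $\LL$ then makes its divergence regular. Both operations nearly preserve the inequality.

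\paragraph{Rearranging along the flow lines.}
After adding a constant to $\Lambda$, let $\phi_s$ be the flow of $\zeta=\xi/\Lambda$. Where $\Lambda$ is large we have $\nabla^*\zeta\approx1$, so by \eqref{eq:liouville} the Gaussian mass along a flow line has density roughly $e^{-s}$. The monotone rearrangement of $e^{h(\phi_sy)-s}\,ds$ onto $e^{-s}\,ds$ is explicit:
\begin{equation}\label{eq:Q}
Q(y)=\phi_{-H(y)}(y),\qquad H(y)=\log\int_0^\infty e^{h(\phi_sy)-s}\,ds.
\end{equation}
The condition $\theta<1$ makes this integral converge. We use \eqref{eq:Q} on all of $\R^d$, including the region where $\nabla^*\zeta$ is far from $1$. The error that this causes turns out to be log-Lipschitz.

\begin{proposition}\label{prop:rearrange}
Under the assumptions of Theorem \ref{thm:pert}, there are a $C^1$ diffeomorphism $Q$ and a bounded function $g$ such that
\[
Q_\#(e^h\gamma)=e^g\gamma,\qquad \dis(Q)\le C\eps,\qquad\lip(g)\le C\eps\sqrt M,
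\]
where $C$ depends only on $A$ and $L$.
\end{proposition}

The heat flow map then carries $\gamma$ to the normalization of $e^g\gamma$, and composing it with $Q^{-1}$ proves Theorem \ref{thm:pert}. The details are in Appendix \ref{app:pert}.

\paragraph{From tails to a Lipschitz majorant.}
The logarithm $h$ of the density of $\mu*\gamma$ with respect to $\gamma$ is convex, for any law $\mu$. A tail bound or a $\chi^2$ bound shows that $h$ grows at most quadratically around typical points. Convexity converts this into linear growth of $\nabla h$ (Lemma \ref{lem:convex}), which provides $\rho$. This is done in Appendix \ref{app:main}.

\section{Further consequences and failure of the classical maps}\label{sec:further}

For log-concave data, the noise can be removed by a contraction \cite{km,kp}. Theorem \ref{thm:chi} therefore gives a map onto $p$ itself.

\begin{theorem}\label{thm:logconcave}
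Let $p$ be a log-concave density on $\R^d$. There is an absolute constant $C$ such that:
\begin{enumerate}[(i)]
\item if $p$ has identity covariance and its support has diameter $D$, then $p$ is a $C\sqrt D$-Lipschitz image of $\gamma$;
\item if \ref{a2} holds, then $p$ is a $CKd^{1/4}$-Lipschitz image of $\gamma$.
\end{enumerate}
\end{theorem}

The order $\sqrt D$ is optimal for every $D\ge\sqrt d$. Take the product of an exponential law conditioned on $[0,D]$ with $d-1$ uniform laws, and rescale each factor to have unit variance. The diameter is of order $D$. The first coordinate deviates from its median by order $D$ with probability at least $e^{-CD}$, so Gaussian concentration forces a Lipschitz constant of order at least $\sqrt D$.

The next result removes the majorant from Theorem \ref{thm:pert}, at the price of an arbitrarily small amount of noise. Its hypothesis has the form of the exponential score loss in \cite{pmm}.

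\begin{theorem}\label{thm:mgf}
Let $p=e^h\gamma$ with $h\in C^1$, and suppose that $\int e^{A\|\nabla h\|^2}d\gamma\le e^M$ with $A>1/2$ and $M\ge1$. For every $t>0$, we have $p_t=S_\#\gamma$ with $\dis(S)\le e^{CM}$, where $C$ depends only on $A$ and $t$.
\end{theorem}

Finally, the two standard constructions cannot give Theorem \ref{thm:main}, however large $t$ is. By the heat flow map onto $p_t$ we mean the solution map of the probability flow ODE $\dot x=-x-\nabla\log p_s(x)$, run from $s=\infty$ down to $s=t$.

\begin{proposition}\label{prop:fail}
For $R>0$ let $w=\frac12e^{-2R^2}$ and $p=(1-2w)\delta_0+w\delta_{(R,R)}+w\delta_{(R,-R)}$ on $\R^2$. Then $\sg X\le1$. For every $t>0$, the Brenier map and the heat flow map from $\gamma$ to $p_t$ both have Lipschitz constant at least
\[
\frac{\sigma_t}{2}\exp\Big(\frac{R^2}{4(e^{2t}-1)}\Big).
\]
\end{proposition}

The three results of this section are proved in Appendix \ref{app:further}.

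\subsection{Comparison with previous results}

\begin{enumerate}
\item In \cite[Lem.\ B.3]{pmm}, a log-Sobolev inequality is obtained for $t>\frac12\log(1+4\sg X^2)$. Theorem \ref{thm:main} gives a bi-Lipschitz map for $t>\frac12\log(1+\frac12\sg X^2)$, and no earlier time is possible. Under \ref{a2} with $K$ of order one, the horizon of \cite{pmm} is in general $\frac12\log d+O(1)$, while that of Corollary \ref{cor:horizon} is $\frac14\log d+O(1)$.
\item For $\|X\|\le R$, the bound of \cite{ms} on the heat flow map onto $p_t$ is exponential in $R^2/(e^{2t}-1)$. Theorem \ref{thm:main} recovers this order, and replaces $R$ by a tail parameter that can be arbitrarily smaller. For the measures in Proposition \ref{prop:fail} and a large fixed $t$, our map has distortion $O(e^{-2t})$ uniformly in $R$, while the constants of both classical maps diverge with $R$.
\item For log-concave measures of diameter $D$, the transport bound of \cite{ms} is $O(D)$. In the isotropic case, Lee and Vempala \cite{lv} proved a log-Sobolev inequality with the optimal constant, of order $1/D$. Theorem \ref{thm:logconcave}(i) realizes their inequality by a transport map. Part (ii) does the same for the inequality of Bizeul \cite{bizeul}. It does not reach the dimension-free log-Sobolev constant of \cite{openai}.
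\end{enumerate}

\section{Concluding remarks}\label{sec:concl}

For subgaussian data, the perturbed law of an SGM becomes a bi-Lipschitz deformation of the Gaussian at a sharp finite time, and the deformation then tends to the identity at the optimal rate. All bounds are free of the dimension. We leave three questions open: \emph{(i)} whether Theorem \ref{thm:mgf} holds at $t=0$; \emph{(ii)} whether the factor $d^{1/4}$ can be removed from Theorem \ref{thm:logconcave}(ii); and \emph{(iii)} whether a map as in Corollary \ref{cor:horizon} can be computed efficiently from an estimate of the score.

\clearpage
\appendix

\section{Auxiliary lemmas}\label{app:aux}

We use two elementary facts. If $\gamma(G)\ge1/2$, then Gaussian concentration gives $\gamma(\dist(\cdot,G)>r)\le e^{-r^2/2}$, and hence
\begin{equation}\label{eq:dist}
\int e^{\dist(x,G)^2/4}\,d\gamma(x)\le2.
\end{equation}
If $U\ge0$ and $\lip(\nabla U)\le\beta$, then Taylor's bound at the point $x-\nabla U(x)/\beta$ gives
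\begin{equation}\label{eq:glaeser}
\|\nabla U\|^2\le2\beta U.
\end{equation}

\begin{lemma}[cf.\ \cite{ll}]\label{lem:infconv}
Let $\psi+\frac\beta2\|\cdot\|^2$ be convex on $\R^d$, let $0<s\le1/(2\beta)$, and set
\[
\psi_s(x)=\inf_y\Big\{\psi(y)+\frac{\|x-y\|^2}{2s}\Big\}.
\]
Then $\psi_s\in C^1$ and $\lip(\nabla\psi_s)\le1/s$. If $\psi\in C^2$, then $\psi_s\in C^2$, each $x$ has the form $y+s\nabla\psi(y)$ for a unique $y$, and
\[
\nabla\psi_s(x)=\nabla\psi(y),\qquad\nabla^2\psi_s(x)\preceq\nabla^2\psi(y).
\]
\end{lemma}

\begin{proof}
Let $\psi\in C^2$. The map $y\mapsto y+s\nabla\psi(y)$ is the gradient of a strongly convex function, so it is a $C^1$ diffeomorphism. Its inverse gives the minimizer, whence $\nabla\psi_s(x)=\nabla\psi(y)$ and $\nabla^2\psi_s(x)=\nabla^2\psi(y)(I+s\nabla^2\psi(y))^{-1}$. For $\lambda\ge-\beta$, the number $\lambda/(1+s\lambda)$ is at most $\lambda$ and lies in $[-1/s,1/s]$. This proves all claims for $\psi\in C^2$. The first claim follows in general by mollifying $\psi$.
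\end{proof}

The next lemma is the Gaussian case of the log-Lipschitz theorem of \cite{fms,bp}. We include a proof in the two-sided form that we need.

\begin{lemma}\label{lem:loglip}
If $g$ is bounded and $\ell$-Lipschitz, there is a homeomorphism $S$ with $S_\#\gamma\propto e^g\gamma$ and $\dis(S)\le e^{\ell+\ell^2/2}-1$.
\end{lemma}

\begin{proof}
Fix $x$ and $t>0$. Let $z$ have law proportional to $e^{g(e^{-t}x+\sigma_tz)}\gamma(dz)$, and write $V=\nabla g(e^{-t}x+\sigma_tz)$. Gaussian integration by parts gives, for a unit vector $u$,
\[
u\cdot\nabla^2\log P_te^g(x)\,u=\frac{e^{-2t}}{\sigma_t}\cov(u\cdot z,u\cdot V),\qquad \var(u\cdot z)=1+\sigma_t\cov(u\cdot z,u\cdot V).
\]
Since $\|V\|\le\ell$, the second identity implies $\var(u\cdot z)^{1/2}\le1+\sigma_t\ell$. So the field $v_t=-\nabla\log P_te^g$ satisfies $\|v_t\|\le\ell e^{-t}$ and
\[
\int_0^\infty\lip(v_t)\,dt\le\int_0^\infty e^{-2t}\Big(\frac\ell{\sigma_t}+\ell^2\Big)dt=\ell+\frac{\ell^2}2.
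\]
Its flow is therefore defined in both directions on $[0,\infty]$, and Gr\"onwall's lemma bounds its distortion by $e^{\ell+\ell^2/2}-1$. The measures $(P_te^g)\gamma$ solve the continuity equation for $v_t$, so the flow from $\infty$ to $0$ is the required map.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $h\in C^1$ be convex. Suppose that, for some $x$ and some $B\ge0$, $\beta>0$, we have $h(x+u)\le h(x)+B+\frac\beta2\|u\|^2$ for all $u$. Then
\[
\|\nabla h(x+u)\|\le\sqrt{2\beta B}+2\beta\|u\|\qquad\text{for all }u.
\]
\end{lemma}

\begin{proof}
Put $v=\nabla h(x+u)$ and $m=\sqrt{2\beta B}$. Convexity and the hypothesis at the point $x+v/\beta$ give
\[
\frac{\|v\|^2}{2\beta}\le B+v\cdot u+h(x)-h(x+u).
\]
For $u=0$ this says $\|\nabla h(x)\|\le m$, so $h(x)-h(x+u)\le m\|u\|$ for all $u$. Hence $\|v\|^2-m^2\le2\beta\|u\|(\|v\|+m)$, which implies the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:pert}}\label{app:pert}

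In this appendix all constants depend only on $A$ and $L$.

\begin{proof}[Proof of Proposition \ref{prop:field}]
Fix $a\in(1/4,A/2)$, and then $\eta>0$ such that $2(1-2\eta)\sqrt a>1$.

\emph{Step 1: a regular version of $\rho^2$.} Choose $k>L^2$ with $ak/(k-L^2)\le A/2$, and define
\[
U_1(x)=\sup_y\big\{\rho(y)^2-k\|x-y\|^2\big\},\qquad U(x)=a\inf_y\big\{U_1(y)+2k\|x-y\|^2\big\}.
\]
We have $U_1\le\sup_{r\ge0}\{(\rho+Lr)^2-kr^2\}=k\rho^2/(k-L^2)$. Also $U_1(y)\ge\rho(x)^2-k\|x-y\|^2$ for all $x,y$. The function $U_1+k\|\cdot\|^2$ is convex, so Lemma \ref{lem:infconv} applies to it. With $\beta=4ak$ we obtain
\begin{equation}\label{eq:U}
a\rho^2\le U\le\frac A2\rho^2,\qquad\lip(\nabla U)\le\beta,\qquad\int e^{2U}d\gamma\le e^M.
\end{equation}

\emph{Step 2: a supersolution.} Let $X^x_t=e^{-t}x+X^0_t$ be the OU process started at $x$, and put
\[
W(x)=\int_0^\infty e^{-Mt}\,\E\exp\Big(\int_0^tU(X_r^x)\,dr\Big)dt.
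\]
Let $W_n$ be defined in the same way from $U_n=\min(U,n)$, so that $W_n\uparrow W$. If $\int f^2d\gamma=1$, the entropy inequality and the Gaussian log-Sobolev inequality give
\[
\int2U_nf^2\,d\gamma\le\int f^2\log f^2\,d\gamma+M\le2\int\|\nabla f\|^2d\gamma+M.
\]
Thus $\LL+U_n\le M/2$ as a self-adjoint operator on $L^2(\gamma)$. By the Feynman--Kac formula, $W_n=(M-\LL-U_n)^{-1}1$ and $\|W_n\|_{L^2(\gamma)}\le2/M$. In particular $W$ is finite almost everywhere.

For each path and each $t$, the function $x\mapsto\int_0^tU(X_r^x)\,dr+\frac\beta2\|x\|^2$ is convex. Mixtures of log-convex functions are log-convex, so $\psi=\log W$ is such that $\psi+\frac\beta2\|\cdot\|^2$ is convex. A convex function that is finite almost everywhere is finite and locally Lipschitz everywhere. Letting $n\to\infty$ gives $\LL W=(M-U)W-1$ in the sense of distributions, and so $W\in C^2$ by interior elliptic regularity. Dividing by $W$ yields
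\begin{equation}\label{eq:super}
-\LL\psi\ge\|\nabla\psi\|^2+U-M.
\end{equation}

\emph{Step 3: bounding the Hessian.} Let $\psi_s$ be as in Lemma \ref{lem:infconv}, with $s\le1/(2\beta)$. Write $x=y+sv$ with $v=\nabla\psi(y)=\nabla\psi_s(x)$. Then $x\cdot v\ge y\cdot v$ and $\Delta\psi_s(x)\le\Delta\psi(y)$, so \eqref{eq:super} gives
\[
-\LL\psi_s(x)\ge-\LL\psi(y)\ge\|v\|^2+U(y)-M.
\]
By \eqref{eq:glaeser} and \eqref{eq:U},
\[
U(y)\ge U(x)-s\|v\|\sqrt{2\beta U(x)}-\frac\beta2s^2\|v\|^2\ge U(x)-Cs\big(U(x)+\|v\|^2\big).
\]
Fix $s$ so that $Cs\le\eta$. Then $\|\nabla^2\psi_s\|\le1/s$ and
\begin{equation}\label{eq:super2}
-\LL\psi_s\ge(1-\eta)\big(\|\nabla\psi_s\|^2+U\big)-M.
\end{equation}

\emph{Step 4: regularizing the divergence.} For $\lambda\ge1$, let $\RR=\lambda\int_0^\infty e^{-\lambda t}P_t\,dt$. This is a Markov operator. If $f$ has a Lipschitz gradient, then $\RR f\in C^2$ and
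\[
\|\nabla\RR f\|\le\RR\|\nabla f\|,\qquad\lip(\nabla\RR f)\le\lip(\nabla f),\qquad-\LL\RR f=\lambda(f-\RR f).
\]
If moreover $f\in C^2$, then $\LL\RR f=\RR\LL f$ by It\^o's formula. Define
\[
\Theta=\psi_s+\frac{1-2\eta}{\lambda}\,U,\qquad\xi=\nabla\RR\Theta,\qquad\Lambda=M+\lambda(\Theta-\RR\Theta).
\]
Then $\nabla^*\xi=-\LL\RR\Theta=\Lambda-M$, and $\lip(\xi)+\lip(\nabla\Lambda)\le C\lambda$. By \eqref{eq:super2},
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda&=M+\RR(-\LL\psi_s)+(1-2\eta)(U-\RR U)\\
&\ge(1-\eta)\RR\|\nabla\psi_s\|^2+\eta\RR U+(1-2\eta)U.
\end{split}
\end{equation}
On the other hand, \eqref{eq:glaeser} and the Cauchy--Schwarz inequality give
\[
\|\xi\|^2\le\Big(\sqrt{\RR\|\nabla\psi_s\|^2}+\frac{\sqrt{2\beta\RR U}}{\lambda}\Big)^2\le\Big(\frac1{1-\eta}+\frac{2\beta}{\eta\lambda^2}\Big)\Big((1-\eta)\RR\|\nabla\psi_s\|^2+\eta\RR U\Big).
\]
Fix $\lambda$ so large that the first factor on the right is at most $1/(1-2\eta)$. With \eqref{eq:U} and \eqref{eq:Lambda} we get
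\[
\Lambda\ge(1-2\eta)\big(\|\xi\|^2+a\rho^2\big)\ge2(1-2\eta)\sqrt a\,\rho\|\xi\|.
\]
This proves the last two inequalities in \eqref{eq:field}, with $1/\theta=2(1-2\eta)\sqrt a>1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rearrange}]
\emph{Step 1: bounding $h$ by the majorant.} Adding a constant to $h$ adds the same constant to $g$, so we assume $\int h\,d\gamma=0$. Jensen's inequality gives $\int\rho^2d\gamma\le2M$, and the Gaussian Poincar\'e inequality gives $\int h^2d\gamma\le2\eps^2M$. Hence the closed set $G=\{\rho^2\le8M,\ h^2\le8\eps^2M\}$ has $\gamma(G)\ge1/2$. Let $D=\dist(\cdot,G)$. Integrating $\nabla h$ along the segment from a nearest point of $G$, we find
\[
|h|\le\eps\Big(\sqrt{8M}\,(1+D)+\frac L2D^2\Big)\le C\eps(M+D^2).
\]
Fix $A'\in(1/2,A)$. If $c=c(A)>0$ is small, H\"older's inequality and \eqref{eq:dist} show that $(\rho^2+cD^2)^{1/2}$ satisfies \eqref{eq:rho} with parameters $A'$, $L+1$ and $M$. After replacing $\rho$ by this function, we may assume
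\begin{equation}\label{eq:hbound}
\|\nabla h\|\le\eps\rho,\qquad|h|\le C\eps(M+\rho^2).
\end{equation}

\emph{Step 2: the flow.} Take $\xi$, $\Lambda$, $\theta$ from Proposition \ref{prop:field}. Replace $\Lambda$ by $\Lambda+NM$, for a constant $N\ge1$ chosen below. The inequalities in \eqref{eq:field} remain valid with the same constants, and now $\nabla^*\xi=\Lambda-(N+1)M$ and $\Lambda\ge NM$. By \eqref{eq:glaeser}, $\|\nabla\Lambda\|\le C\sqrt\Lambda$. So the $C^1$ field $\zeta=\xi/\Lambda$ satisfies
\begin{equation}\label{eq:zeta}
|\zeta\cdot\nabla h|\le\eps\theta,\qquad\|\zeta\|\le\frac{C_1}{\sqrt\Lambda},\qquad\|\nabla\zeta\|\le\frac{C_1}\Lambda,\qquad|\zeta\cdot\nabla\Lambda|\le C_1,
\end{equation}
with $C_1$ independent of $N$. Fix $N=\max\{1,3C_1/(1-\theta)\}$.

Let $\phi_s$ be the flow of $\zeta$ and put $\tau_s(y)=|\int_0^s\Lambda(\phi_ry)^{-1}dr|$. By \eqref{eq:zeta} and Gr\"onwall's lemma,
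\begin{equation}\label{eq:gronwall}
\big\|(\nabla\phi_s(y))^{\pm1}-I\big\|\le e^{C_1\tau_s(y)}-1,\qquad\Big|\log\frac{\Lambda(\phi_sy)}{\Lambda(y)}\Big|\le C_1\tau_s(y).
\end{equation}

\emph{Step 3: the function $H$.} Define $H$ and $Q$ by \eqref{eq:Q}. Since $|h(\phi_sy)-h(y)|\le\eps\theta s$ for $s\ge0$, the integral converges and $|e^{h-H}-1|\le\eps\theta$. By \eqref{eq:gronwall} and the bound $\tau_s\le s/N$,
\[
\big\|\nabla_y\,e^{h(\phi_sy)-s}\big\|\le C\eps\sqrt{\Lambda(y)}\,e^{h(y)}\exp\Big(-(1-\theta)s+\frac{3C_1s}{2N}\Big)\le C\eps\sqrt{\Lambda(y)}\,e^{h(y)}e^{-(1-\theta)s/2}.
\]
So we may differentiate under the integral, and $H\in C^1$. Together with \eqref{eq:hbound}, this gives
\begin{equation}\label{eq:H}
|H|\le C\eps\Lambda,\qquad\|\nabla H\|\le C\eps\sqrt\Lambda.
\end{equation}
Differentiating the identity $e^{H(\phi_ry)-r}=\int_r^\infty e^{h(\phi_sy)-s}ds$ at $r=0$, we get
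\begin{equation}\label{eq:Hode}
1-\zeta\cdot\nabla H=e^{h-H},\qquad\text{and hence}\qquad|\zeta\cdot\nabla H|\le\theta.
\end{equation}

\emph{Step 4: the distortion of $Q$.} Let $H(y)\ne0$ and $|s|\le|H(y)|$. By \eqref{eq:Hode} and \eqref{eq:H},
\[
(1-\theta)|H(y)|\le|H(\phi_sy)|\le C\eps\Lambda(\phi_sy).
\]
Therefore $\tau_s(y)\le C\eps$. By \eqref{eq:gronwall}, for every $y$ and all $|s|\le|H(y)|$,
\begin{equation}\label{eq:short}
\big\|(\nabla\phi_s(y))^{\pm1}-I\big\|\le C\eps,\qquad C^{-1}\Lambda(y)\le\Lambda(\phi_sy)\le C\Lambda(y).
\end{equation}
Since $\zeta(\phi_sy)=\nabla\phi_s(y)\zeta(y)$, the chain rule gives
\begin{equation}\label{eq:dQ}
\nabla Q(y)=\nabla\phi_s(y)\big|_{s=-H(y)}\,\big(I-\zeta(y)\nabla H(y)^\top\big).
\end{equation}
We have $\|\zeta\nabla H^\top\|\le C\eps$ by \eqref{eq:zeta} and \eqref{eq:H}. By \eqref{eq:Hode}, the second factor in \eqref{eq:dQ} has determinant $e^{h-H}\ge1-\theta$ and inverse $I+e^{H-h}\zeta\nabla H^\top$. Thus $\|(\nabla Q)^{\pm1}-I\|\le C\eps$ everywhere. By Hadamard's global inverse theorem, a $C^1$ map of $\R^d$ whose derivative has a uniformly bounded inverse is a diffeomorphism. So $Q$ is a diffeomorphism and $\dis(Q)\le C\eps$.

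\emph{Step 5: the pushforward.} We have
\[
\nabla^*\zeta=1+b,\qquad b=\frac{\zeta\cdot\nabla\Lambda-(N+1)M}{\Lambda}.
\]
By \eqref{eq:zeta} and $\lip(\nabla\Lambda)\le C$, we have $|b|\le CM/\Lambda$, and the local Lipschitz constant of $b$ is at most $CM\Lambda^{-3/2}$. Put $B(y)=\int_{-H(y)}^0b(\phi_ry)\,dr$. Combining \eqref{eq:liouville} with \eqref{eq:dQ} gives
\[
\gamma(Q(y))\det\nabla Q(y)=\gamma(y)\,e^{H(y)+B(y)}\,e^{h(y)-H(y)}=\gamma(y)\,e^{h(y)+B(y)}.
\]
By a change of variables, $Q_\#(e^h\gamma)=e^g\gamma$ with $g=-B\circ Q^{-1}$. From \eqref{eq:H} and \eqref{eq:short} we get $|B|\le C\eps M$. The same bounds show that the local Lipschitz constant of $B$ is at most
\[
\frac{CM}{\Lambda}\|\nabla H\|+\frac{CM}{\Lambda^{3/2}}|H|\le\frac{C\eps M}{\sqrt\Lambda}\le C\eps\sqrt M.
\]
Since $\lip(Q^{-1})\le C$, the function $g$ is bounded and $\lip(g)\le C\eps\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pert}]
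Let $Q$ and $g$ be given by Proposition \ref{prop:rearrange}. Then $\int e^hd\gamma=\int e^gd\gamma<\infty$. Let $S_0$ be the map of Lemma \ref{lem:loglip} for $g$, and put $S=Q^{-1}\circ S_0$. Then $S_\#\gamma\propto e^h\gamma$ and
\[
1+\dis(S)\le(1+C\eps)\exp\big(C\eps\sqrt M+C\eps^2M\big)\le e^{C\eps M}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:chi}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Y=X/\sqrt{e^{2t}-1}$. The condition on $t$ gives $\E e^{\|Y\|^2/2\kappa^2}\le e^M$. Define
\[
f(x)=\E\,e^{x\cdot Y-\|Y\|^2/2},\qquad F(x)=\E\,e^{x\cdot Y-\|Y\|^2/2+\|Y\|^2/2\kappa^2},\qquad B=\log(F/f)\ge0.
\]
Both expectations are finite, $\int F\,d\gamma\le e^M$, and $f\gamma$ is the law of $Y+Z$. The function $h=\log f$ is smooth and convex. Since $u\cdot Y\le\kappa^2\|u\|^2/2+\|Y\|^2/2\kappa^2$, we have
\[
h(x+u)\le h(x)+B(x)+\frac{\kappa^2}2\|u\|^2\qquad\text{for all }x,u.
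\]
By Lemma \ref{lem:convex},
\[
\|\nabla h(y)\|\le\rho(y):=\inf_x\Big\{\kappa\sqrt{2B(x)}+2\|y-x\|\Big\}.
\]
The function $\rho$ is $2$-Lipschitz and $\rho^2\le2\kappa^2B$. Take $A=1/(2\kappa)>1/2$ and $q=\kappa/(1-\kappa)$. By H\"older's inequality,
\[
\int e^{A\rho^2}d\gamma\le\int(F/f)^\kappa\,d\gamma\le e^{\kappa M}\Big(\int f^{-q}\,d\gamma\Big)^{1-\kappa}.
\]
Jensen's inequality gives $f(x)\ge\exp(x\cdot\E Y-\E\|Y\|^2/2)$ and $\E\|Y\|^2\le2M$. Hence $\int f^{-q}d\gamma\le e^{(q+q^2)M}$, and \eqref{eq:rho} holds with $CM$ in place of $M$. Theorem \ref{thm:pert} with $\eps=1$ gives a map from $\gamma$ to $f\gamma$. By \eqref{eq:ou}, multiplying this map by $\sigma_t$ gives \eqref{eq:main}.

For the converse we use a lacunary mixture, in the spirit of \cite{bjpr}. Let $a_k=2^{4^k}$ and $w_k=2^{-k}e^{-a_k^2/2}$ for $k\ge1$. Let $Y=a_k$ with probability $w_k$, let $Y=0$ otherwise, and put $X=KY$. Then $\E e^{X^2/2K^2}\le2$. Suppose that $p_t$ is a Lipschitz image of a Gaussian for some $t\le\frac12\log(1+K^2)$. By adding an independent Gaussian coordinate, we see that the law $\nu$ of $Y+Z$ is an $N$-Lipschitz image of a standard Gaussian, for some $N<\infty$. The Gaussian isoperimetric inequality then gives, with an absolute constant $c>0$,
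\begin{equation}\label{eq:iso}
N\nu(x)\ge c\,m\sqrt{\log(1/m)}\qquad\text{whenever }0<m\le\nu([x,\infty))\le1/2.
\end{equation}
Put $b_k=\sqrt{a_k}$ and $x_k=a_k+b_k$, and consider the density $\nu(x_k)$ for large $k$. The atom $a_k$ contributes $w_k\gamma(b_k)$. The atoms to its right contribute at most $e^{-a_{k+1}^2/2}=o(w_k\gamma(b_k))$. The atoms to its left contribute at most
\[
\gamma(x_k-a_{k-1})\le w_k\gamma(b_k)\,2^ke^{-a_kb_k+x_ka_{k-1}}=o(w_k\gamma(b_k)),
\]
because $x_k\le2a_k$ and $a_{k-1}\le b_k/4$. Hence $\nu(x_k)\le2w_k\gamma(b_k)$. On the other hand, $\nu([x_k,\infty))\ge m_k:=w_k\gamma(b_k)/(2b_k)$, and $\log(1/m_k)\ge a_k^2/2$. Now \eqref{eq:iso} gives $N\ge c\,a_k/(6b_k)\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chi}]
Write $p=f\gamma$, $h=\log P_tf$, $r=e^{-t}$ and $b=r\,\E X$, and assume $r\le1/6$. Let $f=1+\sum_{n\ge1}f_n$ be the Hermite expansion of $f$. Then $\sum_n\int f_n^2d\gamma\le1$, $P_tf_n=r^nf_n$ and $f_1(x)=x\cdot\E X$. It follows that $\|b\|\le r$ and
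\[
\int(P_tf-1)^2d\gamma\le r^2,\qquad\int\|\nabla P_tf-b\|^2d\gamma\le\sup_{n\ge2}nr^{2n}=2r^4,\qquad\int P_t(f^2)\,d\gamma\le2.
\]
By Markov's inequality, the set
\[
G=\big\{|P_tf-1|\le3r,\ \ \|\nabla P_tf-b\|\le5r^2,\ \ P_t(f^2)\le16\big\}
\]
has $\gamma(G)\ge1/2$. On $G$ we have $P_tf\ge1/2$ and $\|\nabla h-b\|\le16r^2$.

Fix $x\in G$. For $u\in\R^d$ put $v=ru/\sigma_t$, so that $\|v\|^2\le2r^2\|u\|^2$. Then
\begin{equation}\label{eq:shift}
P_tf(x+u)=\E\big[f(rx+\sigma_tZ)\,e^{v\cdot Z-\|v\|^2/2}\big].
\end{equation}
The variable $e^{v\cdot Z-\|v\|^2/2}-1-v\cdot Z$ has second moment $e^{\|v\|^2}-1-\|v\|^2\le\|v\|^4e^{\|v\|^2}$. By the Cauchy--Schwarz inequality,
\[
\frac{P_tf(x+u)}{P_tf(x)}\le1+\nabla h(x)\cdot u+8\|v\|^2e^{\|v\|^2/2}\le1+b\cdot u+Cr^2(1+\|u\|^2)e^{r^2\|u\|^2}.
\]
If $r\|u\|\le1$, we use $\log(1+z)\le z$. If $r\|u\|\ge1$, the right-hand side is at most $e^{Cr^2\|u\|^2}$ and $|b\cdot u|\le r^2\|u\|^2$. In both cases,
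\[
h(x+u)-b\cdot u\le h(x)+Cr^2(1+\|u\|^2).
\]
By \eqref{eq:shift}, the function $u\mapsto h(x+u)-b\cdot u+\|v\|^2/2$ is convex. Applying Lemma \ref{lem:convex} to it at the origin gives $\|\nabla h(x+u)-b\|\le Cr^2(1+\|u\|)$. As $x\in G$ was arbitrary,
\[
\|\nabla h-b\|\le Cr^2\big(1+\dist(\cdot,G)\big).
\]

The translate of $p_t$ by $-b$ is proportional to $e^{\tilde h}\gamma$, where $\tilde h(y)=h(y+b)-b\cdot y$. Since $\|b\|\le1$, we have $\|\nabla\tilde h\|\le Cr^2\rho$ with $\rho=\frac14(2+\dist(\cdot,G))$. By \eqref{eq:dist}, this $\rho$ satisfies \eqref{eq:rho} with $A=L=1$ and $M=2$. Choose $t_0$ so that $Cr^2\le1$ for $t\ge t_0$, and apply Theorem \ref{thm:pert} with $\eps=Cr^2$.
\end{proof}

The next lemma restates Theorem \ref{thm:chi} for the heat flow.

\begin{lemma}\label{lem:heat}
Let $X'$ be an independent copy of $X$, and suppose that $\E e^{X\cdot X'/s}\le2$. If $s'\ge Cs$, then the law of $X/\sqrt{s'}+Z$ equals $S_\#\gamma$ with $\dis(S)\le Cs/s'$. Here $C$ is absolute. The hypothesis holds with $s=\sg X^2$. If \ref{a2} holds and $\E X=0$, it holds with $s=2K^2\sqrt d$.
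\end{lemma}

\begin{proof}
Let $q$ be the law of $X/\sqrt s+Z$. A Gaussian integral gives $1+\chi^2(q\,\|\,\gamma)=\E e^{X\cdot X'/s}$. The OU evolution of $q$ at time $\frac12\log(s'/s)$ is the law of $X/\sqrt{s'}+Z$, so the first claim is Theorem \ref{thm:chi}. For $s=\sg X^2$ we have $\E e^{X\cdot X'/s}\le(\E e^{\|X\|^2/2s})^2\le2$. For $s=2K^2\sqrt d$, two applications of \ref{a2} give
\[
\E e^{X\cdot X'/s}\le\E e^{K^2\|X\|^2/2s^2}=\E e^{KX\cdot Z/s}\le\E e^{K^4\|Z\|^2/2s^2}=\Big(1-\frac1{4d}\Big)^{-d/2}\le2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
In case (ii) we may assume $\E X=0$, since translations have distortion zero. Apply Lemma \ref{lem:heat} with $s'=e^{2T_1}-1$, and compose with the dilation by $\sigma_{T_1}$, whose distortion is at most $Ce^{-2T_1}$. By \eqref{eq:ou}, the resulting map carries $\gamma$ to $p_{T_1}$. Its distortion is at most $C(1+s)e^{-2T_1}\le\delta$.
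\end{proof}

\section{Proofs of the results in Section \ref{sec:further}}\label{app:further}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
We may assume $\E X=0$. In case (i), one-dimensional log-concave laws of unit variance have uniformly exponential tails. Hence $\E e^{v\cdot X}\le e^{C\|v\|^2}$ for $\|v\|\le1/C$. Since $\|X'\|\le D$, the hypothesis of Lemma \ref{lem:heat} holds with $s=CD$. In case (ii) it holds with $s=2K^2\sqrt d$. In both cases, for $s'=Cs$, the measure $p*\gamma_{s'}$ is a $2\sqrt{s'}$-Lipschitz image of $\gamma$.

It remains to recall from \cite{km,kp} that $p$ is a $1$-Lipschitz image of $p*\gamma_{s'}$. The measures $p*\gamma_r$ are transported by the field $-\frac12\nabla\log(p*\gamma_r)$. By log-concavity, its derivative lies between $0$ and $I/(2r)$. So its flow from time $s'$ down to a time $r>0$ is $1$-Lipschitz, and it carries $p*\gamma_{s'}$ to $p*\gamma_r$. As $r\to0$, tightness and the Arzel\`a--Ascoli theorem give a $1$-Lipschitz limit that carries $p*\gamma_{s'}$ to $p$.
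\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mgf}]
Put $B=\log P_t(e^{A\|\nabla h\|^2})\ge0$ and $N_x=\mathcal N(e^{-t}x,\sigma_t^2I_d)$. Let $h_n=\min(h,n)$. For $y\in\R^d$, let $\pi$ be the probability measure proportional to $e^{h_n}N_y$, and put $m^2=\int\|\nabla h_n\|^2d\pi$. This is finite because $\pi$ has a bounded density with respect to $\gamma$. We have $\|\nabla\log P_te^{h_n}(y)\|\le e^{-t}m$.

The log-Sobolev inequality for $N_y$ gives $\kl\pi{N_y}\le\sigma_t^2m^2/2$. By integration by parts, the means of $\pi$ and $N_y$ differ by at most $\sigma_t^2m$. For any $x$, with $\ell=e^{-t}\|x-y\|$, the entropy inequality therefore gives
\[
Am^2\le\kl\pi{N_x}+B(x)\le\frac{\sigma_t^2m^2}2+\ell m+\frac{\ell^2}{2\sigma_t^2}+B(x).
\]
Solving this quadratic inequality and letting $n\to\infty$, we obtain
\[
\|\nabla\log P_te^h(y)\|\le\sqrt{B(x)/A_t}+L\|x-y\|,\qquad A_t=e^{2t}\Big(A-\frac{\sigma_t^2}2\Big)=\frac12+e^{2t}\Big(A-\frac12\Big),
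\]
where $L$ depends only on $A$ and $t$. Let $\rho(y)$ be the infimum over $x$ of the right-hand side. Then $\rho$ is $L$-Lipschitz, and $\int e^{A_t\rho^2}d\gamma\le\int e^Bd\gamma\le e^M$. Since $A_t>1/2$, Theorem \ref{thm:pert} applies to $\log P_te^h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
We have $\E e^{\|X\|^2}\le1+2we^{2R^2}=2$. Put $r_t=(e^{2t}-1)^{-1/2}$ and $\ell=Rr_t$. Let $\nu$ be the law of $r_tX+Z$, so that $p_t$ is the dilation of $\nu$ by $\sigma_t$.

\emph{The heat flow map.} In the variables $z=x/\sigma_s$ and $r=r_s$, the probability flow ODE reads
\[
\frac{dz}{dr}=\E[X\mid rX+Z=z],\qquad0\le r\le r_t,
\]
and the map is $z(0)\mapsto\sigma_tz(r_t)$. The derivative in $z$ of the right-hand side is $r\cov(X\mid rX+Z=z)$. By symmetry, the axis $\{z_2=0\}$ is invariant and this covariance is diagonal on it. For a trajectory on the axis we thus have
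\[
\frac{\partial z_2(r_t)}{\partial z_2(0)}=\exp\int_0^{r_t}r\var\big(X_2\mid rX+Z=z(r)\big)\,dr.
\]
Since $X_1\ge0$, we have $z_1(r)\ge z_1(0)$. As $z_1(0)\to\infty$, the conditional variance tends to $R^2$ for every $r>0$. So the Lipschitz constant is at least $\sigma_te^{\ell^2/2}$.

\emph{The Brenier map.} Suppose that the Brenier map from $\gamma$ to $\nu$ is $N$-Lipschitz. Both densities are smooth and positive on $\R^2$, so the map is a smooth diffeomorphism \cite{cf}. Its inverse is $\nabla\varphi$ with $\varphi$ convex, and $\varphi$ is even in $y_2$ by uniqueness. The change of variables formula gives $\nu(y)\ge N^{-2}\gamma(\nabla\varphi(y))$. For large $y_1$,
\[
2\pi\,\nu(y_1,0)\le3w\exp\Big(-\frac{(y_1-\ell)^2+\ell^2}2\Big).
\]
On the axis $\partial_2\varphi=0$ and $\partial_1\varphi$ is increasing. Hence, for large $y_1$,
\begin{equation}\label{eq:axis}
\partial_1\varphi(y_1,0)\ge\sqrt{(y_1-\ell)^2+2\log(1/w)+c},\qquad c:=\ell^2-2\log3-4\log N.
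\end{equation}

Next, let $\mu_y=\mathcal N(y,I_2)$. Since $(\nabla\varphi)_\#\nu=\gamma$ and $\nu\ge w\mu_{(\ell,\ell)}$,
\[
\kl{(\nabla\varphi)_\#\mu_y}{\gamma}=\kl{\mu_y}{\nu}\le\log(1/w)+\tfrac12\|y-(\ell,\ell)\|^2.
\]
In particular $\nabla\varphi\in L^2(\mu_y)$, locally uniformly in $y$. So $\bar\varphi(y)=\E\varphi(y+Z)$ is finite, and $\nabla\bar\varphi(y)$ is the mean of $(\nabla\varphi)_\#\mu_y$. The squared norm of the mean of a law is at most twice its divergence from $\gamma$. Thus
\begin{equation}\label{eq:offaxis}
\partial_1\bar\varphi(y_1,\ell)\le\sqrt{(y_1-\ell)^2+2\log(1/w)}.
\end{equation}
If $c>0$, then by \eqref{eq:axis} and \eqref{eq:offaxis} the derivative of $\bar\varphi(y_1,\ell)-\varphi(y_1,0)$ is at most $-c/(3y_1)$ for large $y_1$. This difference would then tend to $-\infty$. But convexity and evenness give $\bar\varphi(y_1,\ell)\ge\varphi(y_1,\ell)\ge\varphi(y_1,0)$. Hence $c\le0$, that is, $N\ge e^{\ell^2/4}/\sqrt3$. The Brenier map onto $p_t$ is $\sigma_t$ times the one onto $\nu$, which completes the proof.
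\end{proof}

\end{document}
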